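# Iterated Logarithms in the Capacity of DNA Data Embedding Under Rare Substitution Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information can be embedded in protein-coding DNA by choosing among synonymous codons. We ask what a small amount $\tau$ of substitution mutations costs when the decoder does not know the host protein. For a fixed memoryless host and any finite genetic code, we show that capacity falls short of its mutation-free value by

$$\tau\Big(K_1\log\tfrac1\tau+K_2\log\log\tfrac1\tau+K_3\log\log\log\tfrac1\tau+\cdots\Big)+O(\tau).$$

The sum is finite, and its coefficients are given by a peeling process on the code. Every finite list of nonnegative coefficients occurs for some code, host and mutation rates. For the standard genetic code, a host using all its 21 symbols, and the Kimura model with parameter $0<\gamma\le1$, the sum has exactly four terms when $\gamma$ is $3/4$ or $1$, and exactly three otherwise. With uniformly distributed host codons $K_1=(201-16\gamma)/192$, whereas the previously known rate has coefficient $3$. The expansion extends to every finite channel with noncausal side information at the encoder, and no input cost, that is a smooth perturbation of a deterministic one.

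## I. Introduction

Most amino acids are encoded by several codons, so a gene can be rewritten to carry a message without changing its protein. A number of DNA watermarking methods rest on this freedom [1]–[3]. Balado [4] observed that their limits are those of a Gel'fand–Pinsker channel [5], in which the protein is side information at the encoder and mutations are noise. He obtained the mutation-free capacity for each host distribution. Under the Kimura mutation model [6] he also gave a rate, found by taking the transmitted codon as the auxiliary variable.

With that choice the decoder recovers the entire gene, so every mutation has to be paid for. But the decoder only wants the message, and most mutations change the protein, which it does not need. It is then natural to ask which mutations really cost rate, and how much.

In this paper we answer this question for rare mutations, up to a remainder linear in the accumulated mutation rate $\tau$. Besides the usual loss of order $\tau\log(1/\tau)$ there can be losses of order $\tau\log\log(1/\tau)$, $\tau\log\log\log(1/\tau)$, and so on to any finite depth. We determine the coefficients for an arbitrary code and evaluate them for the standard one. We also show that the same law governs other nearly deterministic channels with side information. We know of no earlier hierarchy of this kind in the capacity of finite memoryless channels. Related expansions are discussed after the results.

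**Table I.** The standard genetic code. Rows give the first base and columns the second. Two entries in a cell refer to third base T, C / A, G, and three entries to T, C / A / G.

| | T | C | A | G |
|---|---|---|---|---|
| **T** | Phe / Leu | Ser | Tyr / Stp | Cys / Stp / Trp |
| **C** | Leu | Pro | His / Gln | Arg |
| **A** | Ile / Ile / Met | Thr | Asn / Lys | Ser / Arg |
| **G** | Val | Ala | Asp / Glu | Gly |

## II. Preliminary Concepts and Assumptions

A *genetic code* is a map $\alpha$ from a finite set of codons onto a set of amino acids. The codons in $\mathcal S_s=\alpha^{-1}(s)$ are called *synonymous*. The standard code is shown in Table I, where the stop symbol counts as a 21st amino acid. Our assumptions are those of [4]:

- *The host is memoryless and known only to the encoder.* It is an i.i.d. sequence of amino acids $S$ with probability mass function (pmf) $p$, all of which the encoder sees in advance.
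- *The protein is preserved exactly.* At each position the encoder writes a codon $Y\in\mathcal S_S$.
- *Mutations are independent substitutions.* The decoder sees the output $Z$ of a memoryless channel $W(z|y)$.

By the Gel'fand–Pinsker theorem [5], the capacity for the host $p$ is

$$C(p)=\max\,\big[I(U;Z)-I(U;S)\big].\tag{1}$$

The maximum is over finite random variables $U$ jointly distributed with $S$, and over channel inputs that are functions of $(U,S)$. (In [4] this is called the achievable rate, and "capacity" means its maximum over $p$.) To model the preservation of codon statistics we follow [4] and fix the pmf $P$ of $Y$ in (1). The resulting maximum is denoted by $C_{\rm fix}(P)$.

**Notation.** All logarithms are binary, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We put

$$L_0=1/\tau,\qquad L_k=\log L_{k-1}\quad(k\ge1).$$

Asymptotic statements refer to $\tau\to0$ with the code, the host and the relative mutation rates fixed. We write $\langle Q,\varphi\rangle=\sum_yQ(y)\varphi(y)$ and $w(y,\mathcal A)=\sum_{z\in\mathcal A}w(y,z)$.

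### A. Mutation channel model

We assume that

$$W(z|y)=\tau\,w(y,z)+O(\tau^2)\qquad(z\ne y),\tag{2}$$

with fixed weights $w(y,z)\ge0$ and $w(y,y)=0$.

In one stage of the Kimura model a base undergoes its transition (A↔G or C↔T) with probability $aq$, and each of its two transversions with probability $bq$, where

$$a=1-2\gamma/3,\qquad b=\gamma/3.$$

We consider the biologically relevant range $0<\gamma\le1$, in which $a\ge b>0$. The case $\gamma=1$ is the Jukes–Cantor model.

After $m$ stages the codon channel satisfies (2) with $\tau=mq$, uniformly in $m$. Two codons that differ in exactly one base are *neighbours*. Their weight is $a$ or $b$, according to the type of that difference. All other weights are zero, so the weights at each codon add up to $3a+6b=3$.

## III. Capacity Analysis

### A. The Auxiliary Variable

The rate obtained in [4] corresponds to $U=Y$, and equals

$$\max_{p(y|s)}I(Y;Z)-H(S).\tag{3}$$

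It is argued there that this choice is optimal. We first show that in general it is not.

**Lemma 1.** *Suppose that all entries of $W$ are positive, $Y\sim P$, and $S=\alpha(Y)$ is not constant. Then $C_{\rm fix}(P)>I(Y;Z)-H(S)$. In particular, $C(p)$ exceeds (3) for every nonconstant host.*

*Proof.* Take nonsynonymous codons $y,y'$ with $\lambda=\min\{P(y),P(y')\}>0$. Let $U$ take a new value $*$ with probability $\lambda$, and let $U=Y$ otherwise. Given $U=*$, let $Y=y'$ with probability $\epsilon$ and $Y=y$ with probability $1-\epsilon$. This is compatible with $Y\sim P$, and $Y$ is a function of $(U,S)$.

The functional in (1) equals $H(Z)-H(S)+H(S|U)-H(Z|U)$. Compared with $U=Y$, the term $H(S|U)$ grows by $\lambda h(\epsilon)$. The term $H(Z|U)$ changes by $O(\epsilon)$, because entropy is smooth at a positive pmf. For small $\epsilon$ the net change is positive. ∎

**Remark.** Playing $\epsilon\log(1/\epsilon)$ against $O(\epsilon)$ is a known device; see for instance [7]. The results of [4] for constant hosts and for the mutation-free case are not affected. Neither is the maximum over hosts, since revealing $S$ to the decoder shows that a constant host attains it.

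### B. Arbitrary Genetic Codes

Let $P$ be a pmf on codons, with support $\mathcal V$. A *transversal* is a subset of $\mathcal V$ with exactly one codon for each amino acid in $\alpha(\mathcal V)$. Each value of $U$ in (1) tells the encoder which transversal to use.

We define a *peeling process* that acts on all transversals at once. Put $\mathcal T_0=\mathcal T$ for each transversal $\mathcal T$, and put $B_0(y)=0$. In round $k\ge1$ let

$$
\begin{aligned}
B_k(y)&=\min_{\mathcal T:\;y\in\mathcal T_{k-1}}w(y,\mathcal V\setminus\mathcal T_{k-1}),\\
\mathcal T_k&=\{y\in\mathcal T_{k-1}:\ w(y,\mathcal V\setminus\mathcal T_{k-1})=B_k(y)\},\\
\kappa_k(y)&=B_k(y)-B_{k-1}(y).
\end{aligned}\tag{4}
$$

Thus each codon stays in those sets out of which it mutates at the lowest rate, and is dropped from the others. Every codon always remains in some set. Since the sets only shrink, $\kappa_k\ge0$, and there is a round $N\ge1$ in which nothing is dropped. From then on the sets do not change, and $\kappa_k=0$ for $k>N$.

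**Theorem 1.** *For any genetic code, any channel satisfying (2) and any fixed codon pmf $P$,*

$$C_{\rm fix}(P)=H_P(Y|S)-\tau\sum_{k=1}^NK_kL_k+O(\tau),\qquad K_k=\langle P,\kappa_k\rangle.\tag{5}$$

*For any fixed host $p$, the capacity $C(p)$ is given by the same expression with $P(y)=p(\alpha(y))/|\mathcal S_{\alpha(y)}|$.*

*Proof.* See Appendix A. ∎

**Remarks.** In the first round the minimum can be taken separately for each amino acid, which gives

$$\kappa_1(y)=w(y,\mathcal V)-\sum_{s\in\alpha(\mathcal V),\,s\ne\alpha(y)}\ \max_{z\in\mathcal S_s\cap\mathcal V}w(y,z).\tag{6}$$

So at order $\tau L_1$, the most likely mutation from a codon to each of the other amino acids is free.

The later terms have a simple informal explanation. Let $Q$ be the pmf of $Y$ given a value of $U$. A mutation into a codon $z$ of the transversal in use costs about $\log(1/Q(z))$ bits. Suppose that $z$ is better served by another transversal, by a margin of order $\tau L_k$. The encoder must then balance $\tau Q(z)L_k$ against $\tau\log(1/Q(z))$, and takes $Q(z)$ of order $1/L_k$. This charges the neighbours of $z$ an amount of order $\tau L_{k+1}$, after which they may prefer another transversal in their turn.

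A single balance of this kind produces the $\log\log$ term that Wang and Wornell [8] established for the photon efficiency of the Poisson channel. Here it can repeat any number of times.

**Lemma 2.** *Every finite list $K_1,\dots,K_N\ge0$ occurs in the expansion of $C(p)$ for some genetic code, some host and some symmetric weights $w$.*

*Proof.* Take a path of codons $0,1,\dots,2d$ whose edges all have weight $\omega>0$. Let $0$ and $2d$ be the only synonymous pair, and let $p$ be positive. There are two transversals. We claim that before round $k\le d$ they have become

$$\{0,\dots,2d-k\}\quad\text{and}\quad\{k,\dots,2d\}.$$

This holds for $k=1$. If $k<d$, every codon lies in one of these sets together with all its neighbours. Hence $B_k=0$, and round $k$ drops just $2d-k$ from the first set and $k$ from the second, which proves the claim.

In round $d$ the codon $d$ has outgoing weight $\omega$ in both sets, and all other codons have outgoing weight zero. Nothing is dropped. The only nonzero coefficient is therefore $K_d=\omega P(d)$.

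Peeling acts separately on a disjoint union of such paths with distinct amino acids. It remains to take one path for each positive $K_d$ and to scale its weight. The zero list is given by $w=0$. ∎

### C. The Standard Genetic Code

We now take $\mathcal V$ to be the set of all 64 codons. It is convenient to record the retained weights $M_k=3-B_k$, so that $M_0=3$ and $\kappa_k=M_{k-1}-M_k$.

**Theorem 2.** *Consider the standard code under the Kimura model with $0<\gamma\le1$. Let $P$ be positive on all codons, which for $C(p)$ means that $p$ is positive on all 21 symbols. Then the $M_k$ are given by Table II. In (5), the coefficients $K_1,K_2,K_3$ are positive, $K_4$ is positive exactly when $\gamma\in\{3/4,1\}$, and all later ones vanish. For uniform $P$ they are as follows.*

| | $192K_1$ | $192K_2$ | $192K_3$ | $192K_4$ |
|---|---|---|---|---|
| $0<\gamma<3/4$ | $201-16\gamma$ | $93+41\gamma$ | $12+25\gamma$ | $0$ |
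| $\gamma=3/4$ | $189$ | $495/4$ | $105/4$ | $3/2$ |
| $3/4<\gamma<1$ | $201-16\gamma$ | $96+37\gamma$ | $9+25\gamma$ | $0$ |
| $\gamma=1$ | $185$ | $124$ | $11$ | $6$ |

*Proof.* See Appendix B. ∎

**Table II.** The values $M_1,M_2,\dots$ for each codon, the last of which repeats indefinitely. Rows give the first two bases and columns the third. For $0<\gamma<3/4$ an entry $ij$ means $ia+jb$. For $\gamma=1$ an entry $i$ means $i/3$.

| | $\gamma<\frac34$: T or C | A | G | $\gamma=1$: T or C | A | G |
|---|---|---|---|---|---|---|
| TT | 24, 22, 22 | 14, 13, 13 | 15, 13, 12 | 6, 4 | 5, 4 | 6, 5 |
| TC | 24, 23, 23 | 23, 13, 13 | 24, 13, 12 | 6, 5 | 5, 4 | 6, 5 |
| TA | 25, 13, 12 | 15, 04, 04 | 25, 13, 12 | 7, 4 | 6, 4 | 7, 5 |
| TG | 25, 12, 12 | 24, 02, 00 | 24, 12, 12 | 7, 3 | 6, 3, 3, 1 | 6, 4 |
| CT | 24, 22, 22 | 14, 12, 11 | 14, 13, 12 | 6, 4 | 5, 3, 2 | 5, 4, 3 |
| CC | 24, 23, 23 | 24, 12, 11 | 24, 13, 12 | 6, 5 | 6, 3, 2 | 6, 4, 3 |
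| CA | 25, 13, 12 | 25, 03, 02 | 25, 13, 12 | 7, 4 | 7, 3, 2 | 7, 4, 3 |
| CG | 24, 23, 22 | 23, 02, 02 | 23, 12, 12 | 6, 5 | 5, 3, 3, 2 | 5, 4, 4, 3 |
| AT | 25, 23, 22 | 33, 22, 22 | 33, 22, 21 | 7, 5 | 6, 4 | 6, 4 |
| AC | 23, 12, 12 | 24, 22, 22 | 24, 22, 21 | 5, 3 | 6, 4 | 6, 4 |
| AA | 25, 23, 23 | 25, 13, 13 | 25, 21, 10 | 7, 5 | 7, 4 | 7, 4 |
| AG | 24, 24, 24 | 24, 11, 10 | 24, 21, 20 | 6, 6 | 6, 2, 0 | 6, 3, 0 |
| GT | 24, 13, 12 | 23, 22, 22 | 23, 23, 22 | 6, 4 | 5, 4 | 5, 5 |
| GC | 24, 23, 22 | 24, 22, 22 | 24, 23, 22 | 6, 5 | 6, 4 | 6, 5 |
| GA | 25, 22, 22 | 25, 13, 13 | 25, 23, 02 | 7, 4 | 7, 4 | 7, 5 |
| GG | 24, 23, 23 | 23, 11, 10 | 23, 21, 10 | 6, 5 | 5, 3, 3, 1 | 5, 4 |

For $3/4<\gamma<1$ the left half applies with five changes: ATG (33, 22, 22), ACG (24, 22, 22), AAG (25, 13, 12), AGG (24, 21, 10) and GAG (25, 23, 12). For $\gamma=3/4$ the same changes apply, except that AGG has (24, 21, 20, 10).

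**Remarks.** For uniformly distributed host codons and the Jukes–Cantor model, the theorem reads

$$C(p)=E\log|\mathcal S_S|-\frac{\tau}{192}\big(185L_1+124L_2+11L_3+6L_4\big)+O(\tau).$$

For the same host and any $\gamma$, the rate (3) equals $6-H(S)-H(Z|Y)$ by [4, Lemma 2]. Its loss is therefore $3\tau L_1+O(\tau)$. The true leading coefficient lies between $0.96$ and $1.05$ throughout $0<\gamma\le1$, so about two thirds of that loss can be avoided.

*a) Codon statistics preservation.* When some codons are unused, deeper logarithms appear even in the standard code. Consider

$$\text{CTT, CAT, CAG, AAG, AGG, AGC, GGC, GAC, GAA, GTA, TTA}.$$

Two of these codons are neighbours exactly when they are consecutive. The first and the last encode Leu, and no other two are synonymous. Under the Jukes–Cantor model this is the path of Lemma 2, with $d=5$ and $\omega=1/3$. If $P$ is uniform on it, then

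$$C_{\rm fix}(P)=\frac2{11}-\frac{\tau}{33}\log\log\log\log\log\frac1\tau+O(\tau).$$

*b) Biological interpretations.* We can now measure the value of giving the decoder a reference copy of the protein. Capacity then becomes the average of the capacities of the constant hosts. For a constant host the transversals are single codons, so Theorem 1 gives a loss of $\tau L_1\sum_yP(y)w(y,\mathcal S_{\alpha(y)})+O(\tau)$.

The standard code has 66 ordered pairs of synonymous neighbours of weight $a$, and 72 of weight $b$. For uniform codons the coefficient with a reference is thus $(198-60\gamma)/192$. Doing without the reference adds only $(3+44\gamma)/192$ to it, which is less than 4% when $\gamma=0.1$. With a strong transition bias, nearly all of the leading loss is due to silent mutations.

The deepest terms should not be read as numerical predictions. At $\tau=10^{-9}$ we have $L_3\approx2.3$ and $L_4\approx1.2$, and we have not evaluated the $O(\tau)$ remainder.

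### D. Other Channels With Side Information

Consider now any memoryless channel with finite alphabets and no input cost. Its i.i.d. state $S$ has a fixed positive pmf $p$, and is known noncausally to the encoder only. Suppose that for some function $f$ and some fixed $g\ge0$,

$$W(z|x,s)=\tau\,g(z|x,s)+O(\tau^2)\qquad\text{for }z\ne f(x,s).\tag{7}$$

Memories with stuck cells and rare errors [9] are an example.

Let $\mathcal Z_s$ be the range of $f(\cdot,s)$. These sets may now overlap. Put $\mathcal V=\bigcup_s\mathcal Z_s$ and $P(s,y)=p(s)/|\mathcal Z_s|$ for $y\in\mathcal Z_s$. For each map $\sigma$ from states to inputs, define

$$\mathcal T^\sigma_0=\{y\in\mathcal V:\ f(\sigma(s),s)=y\text{ for every }s\text{ with }y\in\mathcal Z_s\},$$

$$w_\sigma(y,z)=\sum_sP(s|y)\,g(z|\sigma(s),s)\qquad(y\in\mathcal T_0^\sigma,\ z\ne y),$$

and $w_\sigma(y,y)=0$. The sets $\mathcal T_0^\sigma$ cover $\mathcal V$. We run the process (4) on this family, indexed by $\sigma$, using the weights $w_\sigma$ for the set $\mathcal T^\sigma$.

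**Theorem 3.** *The capacity of any such channel is*

$$E\log|\mathcal Z_S|-\tau\sum_{k=1}^N\langle P,\kappa_k\rangle L_k+O(\tau),$$

*where $P$ stands for the marginal of $P(s,y)$ on $\mathcal V$.*

*Proof.* See Appendix A. ∎

**Remark.** The first term is the classical capacity of a deterministic channel with side information. Low-noise expansions are also known for input-constrained channels [10], [11] and for the deletion channel [12]. Their terms are built from powers of the noise level and its logarithm. Iterated logarithms of arbitrary depth do occur in communication complexity [13], where the depth is a prescribed number of rounds of interaction. In Theorem 3 communication is one-way, and the depth is a property of the channel.

## IV. Conclusions

For a fixed memoryless host we have determined the embedding capacity of coding DNA to within $O(\tau)$. The loss is $\tau$ times a nonnegative combination of iterated logarithms, and all such finite combinations occur. In the standard code, with all symbols in use and $0<\gamma\le1$, there are three or four of them. The coefficient of $\tau$, the exact capacity at a fixed mutation rate, and efficient codes attaining the leading coefficient are left for further study.

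## Appendix

### A. Proof of Theorems 1 and 3

We work in the setting of Section III-D, which contains that of Theorem 1. To see this, let the inputs $x$ be the transversals of $\mathcal V$, and let $f(x,s)$ be the codon of $x$ that encodes $s$. Then $\mathcal T_0^\sigma$ runs over all transversals and $w_\sigma=w$. For $C_{\rm fix}(P)$ we take $P(s,y)$ to be the prescribed joint pmf of $(\alpha(Y),Y)$.

As is customary (see [14]), we view $U$ as a decomposition of a pmf into conditional pmf's. All estimates below are uniform in these pmf's and in $U$. We take $\tau$ small enough that $L_0\ge L_1\ge\dots\ge L_N\ge1$.

**Lemma 3.** *Let $Y\sim Q$ and $Z$ take values in a fixed finite set. Suppose that $\Pr(Z\ne y|Y=y)\le A\tau\le1/2$ whenever $Q(y)>0$, where $A\ge1$ is fixed. Then, uniformly over such pairs,*

$$H(Z)-H(Y)=\sum_z\Pr(Y\ne z,Z=z)\log\frac1{Q(z)+\tau}+O(\tau).$$

*Proof.* Let $R$ be the pmf of $Z$, and write $\Pr(Y\ne z,Z=z)=\tau\theta_z$, so that $\theta_z\le A$. Adding and subtracting $E\log R(Y)$ gives

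$$H(Z)-H(Y)=D(Q\|R)+\sum_y\Pr(Y=y,Z\ne y)\log R(y)+\tau\sum_z\theta_z\log\frac1{R(z)}.$$

Since $R\ge(1-A\tau)Q$, the first term is $O(\tau)$. The second has absolute value at most $A\tau\sum_yQ(y)\log(2/Q(y))=O(\tau)$. Finally, $Q(z)/2+\tau\theta_z\le R(z)\le Q(z)+\tau\theta_z$, so

$$\min\{1/2,\theta_z\}\le\frac{R(z)}{Q(z)+\tau}\le A.$$

As $\theta\log\theta$ is bounded on $[0,A]$, replacing $R(z)$ by $Q(z)+\tau$ changes the third term by $O(\tau)$. ∎

For a pmf $Q$ on $\mathcal V$ put

$$F_\sigma(Q)=\sum_{y\in\mathcal T_0^\sigma}\sum_{z\in\mathcal V}Q(y)\,w_\sigma(y,z)\log\frac1{Q(z)+\tau},\qquad\varphi(y)=\sum_{k=1}^N\kappa_k(y)L_k.$$

**Lemma 4.**

*(i) For each fixed $c>0$, uniformly in $\sigma$ and $Q$,*

$$F_\sigma(Q)+\frac c\tau\,Q(\mathcal V\setminus\mathcal T_0^\sigma)\ge\langle Q,\varphi\rangle-O(1).$$

*(ii) The marginal $P$ is a convex combination of pmf's $Q_v$, $v\in\mathcal V$, such that each $Q_v$ is supported on some $\mathcal T_0^{\sigma_v}$ and $F_{\sigma_v}(Q_v)\le\langle Q_v,\varphi\rangle+O(1)$.*

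*Proof.* Fix $\sigma$ and omit it from the notation. Let $\mathcal D_0=\mathcal V\setminus\mathcal T_0$, and let $\mathcal D_k=\mathcal T_{k-1}\setminus\mathcal T_k$ for $k\ge1$. The sets $\mathcal D_0,\dots,\mathcal D_{N-1},\mathcal T_N$ partition $\mathcal V$. Put $t(z)=L_k$ on $\mathcal D_k$ and $t(z)=1$ on $\mathcal T_N$. For $y\in\mathcal T_0$ put

$$\psi(y)=\sum_{z\in\mathcal V}w(y,z)\log t(z)=\sum_{j=1}^Nw(y,\mathcal D_{j-1})L_j.$$

If $y\in\mathcal T_{j-1}$, then $w(y,\mathcal V\setminus\mathcal T_{j-1})=B_{j-1}(y)+w(y,\mathcal D_{j-1})$. Hence $w(y,\mathcal D_{j-1})\ge\kappa_j(y)$, with equality exactly when $y\in\mathcal T_j$.

It follows that $\psi=\varphi$ on $\mathcal T_N$. For $y\in\mathcal D_k$ with $k\ge1$, the coefficients of $L_1,\dots,L_{k-1}$ in $\psi(y)-\varphi(y)$ vanish, that of $L_k$ is positive, and the remaining terms are $o(L_k)$. There are finitely many pairs $(\sigma,y)$. So there are constants $c_1,c_2>0$ such that, for small $\tau$,

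$$c_1t(y)\le\psi(y)-\varphi(y)\le c_2t(y)\qquad(y\in\mathcal T_0\setminus\mathcal T_N).\tag{8}$$

(i) Put $r(z)=t(z)Q(z)$. Since $\tau t(z)\le1$,

$$\log\frac1{Q(z)+\tau}\ge\log t(z)-\log(1+r(z)).$$

On $\mathcal T_N$ we have $r\le1$. On $\mathcal D_0$ we have $c/\tau-\varphi(z)\ge ct(z)/2$ for small $\tau$. Let $A$ bound all the weights, and let $c_3=\min\{c_1,c/2\}$. Using (8) we obtain

$$F(Q)+\frac c\tau Q(\mathcal D_0)-\langle Q,\varphi\rangle\ge\sum_{z\notin\mathcal T_N}\big[c_3r(z)-A\log(1+r(z))\big]-A|\mathcal V|.$$

The function $c_3r-A\log(1+r)$ is bounded below for $r\ge0$, which proves (i).

(ii) Let $\eta=\min_{y\in\mathcal V}P(y)$. Given $v$, choose $\sigma=\sigma_v$ with $v\in\mathcal T_N$. Put $Q_v(z)=\eta/t(z)$ for $z\in\mathcal T_0\setminus\{v\}$, and place the remaining mass at $v$. That mass is at least $1-(|\mathcal V|-1)\eta\ge\eta$. For every $z\in\mathcal V$, including those in $\mathcal D_0$, we then have

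$$\log\frac1{Q_v(z)+\tau}\le\log t(z)+\log\frac1\eta.$$

Hence $F(Q_v)\le\sum_{y\in\mathcal T_0}Q_v(y)\psi(y)+O(1)$. By (8) this is at most $\langle Q_v,\varphi\rangle+O(1)$.

If $P$ were outside the convex hull of the $Q_v$, some function $\xi$ would satisfy $\langle P,\xi\rangle<\langle Q_v,\xi\rangle$ for all $v$. Subtract a constant so that $\min\xi=0$, and let $v$ attain this minimum. Then $\langle Q_v,\xi\rangle\le\eta\sum_z\xi(z)\le\langle P,\xi\rangle$, a contradiction. ∎

*a) Expansion of the functional.* Take any admissible $U$. The channel input is $\sigma_U(S)$ for some maps $\sigma_u$. Let $Y=f(\sigma_U(S),S)$ be the noiseless output. Let $Q$ be its pmf and $Q_u$ its pmf given $U=u$, and put

$$d_u(y)=D\big(p_{S|Y=y,U=u}\,\big\|\,P_{S|Y=y}\big),\qquad C_0=H_P(Y|S).$$

We have $H(Y|S)=C_0-D(p_{SY}\|P_{SY})$. Without a constraint on $Y$ this holds because $P(y|s)$ is uniform on $\mathcal Z_s$. With prescribed codon statistics it holds because $p_{SY}=P_{SY}$. Since $Y$ is a function of $(U,S)$, the chain rule gives

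$$I(U;Y)-I(U;S)=H(Y|S)-I(U;S|Y)=C_0-D(Q\|P)-E\,d_U(Y).$$

Also,

$$I(U;Z)-I(U;Y)=[H(Z)-H(Y)]-[H(Z|U)-H(Y|U)].$$

We apply Lemma 3 to the first bracket, and to the second one conditionally on each $U=u$. An output $z\notin\mathcal V$ contributes $\Pr(Z=z)L_1$ to both brackets, so these terms cancel. Define

$$\Gamma=\sum_{z\in\mathcal V}\Pr(Y\ne z,Z=z)\log\frac1{Q(z)+\tau},$$

and let $\Gamma_u$ be the same expression conditioned on $U=u$, with $Q_u$ in place of $Q$. Then

$$I(U;Z)-I(U;S)=C_0-D(Q\|P)+\Gamma-\sum_up(u)\big[\Gamma_u+\langle Q_u,d_u\rangle\big]+O(\tau).\tag{9}$$

*b) Achievability.* Draw $U=v$ with the weights given by Lemma 4(ii). Then draw $Y\sim Q_v$ and $S\sim P(\cdot|Y)$, and use the input $\sigma_v(S)$. The pair $(S,Y)$ has pmf $P$. Since $Y\in\mathcal T_0^{\sigma_v}$, the noiseless output is indeed $Y$, so this choice is admissible.

All divergences in (9) vanish. We have $\Gamma=O(\tau)$ because $P$ is positive on $\mathcal V$, and $\Gamma_v=\tau F_{\sigma_v}(Q_v)+O(\tau^2L_1)$. Thus (9) is at least $C_0-\tau\langle P,\varphi\rangle-O(\tau)$.

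*c) Converse.* Fix $u$, put $\sigma=\sigma_u$, and consider $y$ with $Q_u(y)>0$.

If $y\notin\mathcal T_0^\sigma$, some state with $P(s|y)>0$ is impossible given $Y=y$ and $U=u$. Pinsker's inequality then gives $d_u(y)\ge c$, where $c>0$ depends only on $P$.

If $y\in\mathcal T_0^\sigma$, Pinsker's inequality and (7) give, for $z\ne y$,

$$\Pr(Z=z|Y=y,U=u)=\tau w_\sigma(y,z)+O\big(\tau\sqrt{d_u(y)}+\tau^2\big).$$

The logarithms in $\Gamma_u$ lie in $[-1,L_1]$. So the symbols $y\notin\mathcal T_0^\sigma$ contribute at least $-O(\tau)$ to $\Gamma_u$. For the other symbols the error term is absorbed by the divergence, because $d-O(\tau L_1\sqrt d)\ge-O(\tau^2L_1^2)$ for all $d\ge0$, and $\tau^2L_1^2=O(\tau)$. By Lemma 4(i),

$$\Gamma_u+\langle Q_u,d_u\rangle\ge\tau F_\sigma(Q_u)+c\,Q_u(\mathcal V\setminus\mathcal T_0^\sigma)-O(\tau)\ge\tau\langle Q_u,\varphi\rangle-O(\tau).$$

The average of the last expression over $u$ is $\tau\langle Q,\varphi\rangle-O(\tau)$.

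Now let $\delta=\|Q-P\|_1$. Then $D(Q\|P)\ge\delta^2/2$ and $\langle Q,\varphi\rangle\ge\langle P,\varphi\rangle-O(L_1\delta)$. Moreover $\Gamma\le O(\tau+\tau L_1\delta)$, since $\Gamma=O(\tau)$ when $\delta\le\eta/2$ and $\Gamma=O(\tau L_1)$ always. Hence (9) is at most

$$C_0-\tau\langle P,\varphi\rangle-\delta^2/2+O(\tau L_1\delta)+O(\tau)\le C_0-\tau\langle P,\varphi\rangle+O(\tau).$$

This matches the achievable rate and proves both theorems. ∎

### B. Proof of Theorem 2

In terms of retained weights, $M_k(y)$ is the largest value of $w(y,\mathcal T_{k-1})$ among the sets containing $y$, and $y$ stays where this value is attained. If one current set is contained in another, a codon that stays in the smaller one also stays in the larger one. The inclusion therefore persists, and the smaller set may be discarded without changing any later $M_k$.

*a) The first round.* Equation (6) and Table I give the values of $M_1$ in Table II. A codon $y$ belongs to $\mathcal T_1$ exactly when $\mathcal T$ meets its *demands*: $\mathcal T$ must contain $y$, and it must represent every other amino acid found among the neighbours of $y$ by a neighbour of largest weight for that amino acid.

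Call the first two bases of a codon its *prefix*, and call the 16 codons with third base $n$ *layer $n$*. A codon $y_1y_2n$ always demands the codon $\mathrm Gy_2n$ if $y_2\ne\mathrm A$, and the codon $y_1\mathrm Cn$ if $y_2=\mathrm A$. The amino acid of this codon does not depend on $n$. So $\mathcal T_1$ contains at most one codon with each prefix, and has no neighbours in different layers. From round 2 onwards each layer can be peeled separately.

*b) The sets within a layer.* Fix a layer $n$. Apart from Leu, Arg, Ser and Stp, each amino acid has a single prefix, and one choice of its codon meets all demands from the layer. Indeed, if it has a codon in the layer, that codon is the only one demanded. If it has none, only one codon of the layer is adjacent to its codons.

Likewise, in layers T and C the choices Leu $=\mathrm{CT}n$ and Arg $=\mathrm{CG}n$ meet all demands on these amino acids. In layer G the same is true of Stp $=\mathrm{TAG}$. The remaining options are:

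- $\mathsf L$: Leu $=\mathrm{TT}n$, or $\mathsf l$: Leu $=\mathrm{CT}n$.
- $\mathsf R$: Arg $=\mathrm{CG}n$, or $\mathsf r$: Arg $=\mathrm{AG}n$.
- $\mathsf S$: Ser $=\mathrm{TC}n$, or $\mathsf s$: Ser $=\mathrm{AG}n$ (read AGT in layers A and G).
- $\mathsf X$: Stp $=\mathrm{TAA}$, or $\mathsf x$: Stp $=\mathrm{TGA}$.

Any other choice meets only demands that one of the listed options also meets. Table III gives the options that each codon requires, as read from Table I.

**Table III.** Conditions for membership in $\mathcal T_1$. Rows give the first base and columns the second. Conditions in parentheses apply only when $\gamma<1$. For layer G, delete $\mathsf X$ and $\mathsf x$ from the conditions for layer A.

| | Layers T, C: T | C | A | G | Layer A: T | C | A | G |
|---|---|---|---|---|---|---|---|---|
| **T** | $\mathsf S$ | $\mathsf S$ | $\mathsf{SX}$ | $\mathsf x$ | $\mathsf{LS}$ | $\mathsf{LS}$ | $\mathsf{LSX}$ | $\mathsf{LSx(R)}$ |
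| **C** | – | $\mathsf S$ | – | $\mathsf s$ | $\mathsf{lR}$ | $\mathsf{lRS}$ | $\mathsf{lRX}$ | $\mathsf{lRx}$ |
| **A** | $\mathsf s$ | – | $\mathsf s$ | $\mathsf s$ | $\mathsf r$ | $\mathsf{rS}$ | $\mathsf{rX}$ | $\mathsf{rsx}$ |
| **G** | – | $\mathsf S$ | – | $\mathsf s$ | – | $\mathsf S$ | $\mathsf X$ | $\mathsf{x(r)}$ |

We list below the maximal sets given by Table III, by their prefixes. Every other combination of options gives a subset of a listed set. A superscript is the round in which a codon is dropped. A dagger marks a set that is contained in another after round 2, and is then discarded.

The weight retained by a codon is the sum of its weights to the current members of its set in the same row or column of Table III. For example, in the first set below GA retains $4b$, from GT, GC, TA and CA. In the third set it retains $2a+2b$, from GG, AA, GT and CA. When $a>b$ it is therefore dropped from the first set in round 2.

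*c) The case $\gamma<1$.*

| Layer | Options | Set |
|---|---|---|
| T, C | $\mathsf{SX}$ | TT TC TA; CT CC CA; AC; GT GC GA² |
| | $\mathsf{Sx}$ † | TT TC TG²; CT CC CA²; AC; GT GC GA² |
| | $\mathsf{sx}$ | TG; CT² CA CG; AT AC AA AG; GT GA GG |
| A | $\mathsf{LRSx}$ | TT² TC² TG; GT² GC² |
| | $\mathsf{lRSX}$ | CT CC CA; GT² GC² GA² |
| | $\mathsf{lRSx}$ | CT CC CG; GT² GC² |
| | $\mathsf{LrSX}$ | TT TC TA; AT AC AA; GT GC GA |
| | $\mathsf{LrSx}$ † | TT² TC²; AT² AC²; GT GC GG² |
| | $\mathsf{rsx}$ | AT² AG; GT² GG |
| G | $\mathsf{LRS}$ | TT TC TA TG; GT² GC² GA² |
| | $\mathsf{lRS}$ | CT CC CA CG; GT² GC² GA² |
| | $\mathsf{LrS}$ | TT TC TA²; AT AC **AA**; GT GC GA GG² |
| | $\mathsf{rs}$ | AT² **AA** AG; GT² GA² GG |

Every comparison follows from $a>b>0$, except the one for AAG, shown in bold. In round 2 this codon retains $a+3b$ in $\mathsf{LrS}$ and $2a+b$ in $\mathsf{rs}$.

- If $\gamma<3/4$, that is $a>2b$, it is dropped from $\mathsf{LrS}$.
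- If $\gamma>3/4$, it is dropped from $\mathsf{rs}$.
- If $\gamma=3/4$, it stays in both.

A codon can only be dropped if it belongs to at least two sets. Apart from AAG, the codons that do so after round 2 are the following, and each retains the same weight in both its sets:

- CA, AC and GT in layers T and C, with weight $a+2b$;
- CT and CC in layer A, with weight $a+b$;
- TT and TC in layer G, with weight $a+2b$.

So when $\gamma\ne3/4$ nothing is dropped in round 3, and $N=3$.

When $\gamma=3/4$, round 3 drops AAG from $\mathsf{rs}$, where it retains $a$ as against $a+2b$ in $\mathsf{LrS}$. This lowers the weight of AGG from $2a$ to $a$ and changes nothing else. As AGG belongs to only one set, $N=4$.

Reading off the weights in each round gives Table II. Write $(i,j)$ for $ia+jb$. The sums of $M_0,M_1,\dots$ over the 64 codons are

$$
\begin{array}{ll}
\gamma<3/4:&(192,384),\ (125,266),\ (94,163),\ (90,130);\\
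\gamma=3/4:&(192,384),\ (125,266),\ (93,165),\ (91,134),\ (90,134);\\
3/4<\gamma<1:&(192,384),\ (125,266),\ (93,165),\ (90,134).
\end{array}
$$

*d) The case $\gamma=1$.* Now all neighbours have weight $1/3$, and it suffices to count them. Layers T and C have the same three sets as before. The second is discarded after the same losses, and the other two lose nothing. The other layers are as follows.

| Layer | Options | Set |
|---|---|---|
| A | $\mathsf{lRSX}$ | CT CC CA; GT² GC² GA² |
| | $\mathsf{lRSx}$ | CT CC CG; GT² GC² GG³ |
| | $\mathsf{LrSX}$ | TT TC TA; AT AC AA; GT GC GA |
| | $\mathsf{LrSx}$ | TT³ TC³ TG; AT² AC²; GT³ GC³ GG |
| | $\mathsf{rsx}$ | AT² AG; GT² GG² |
| G | $\mathsf{lRS}$ | CT CC CA CG; GT² GC² GA² GG³ |
| | $\mathsf{LrS}$ | TT TC TA TG; AT AC AA; GT GC GA GG |
| | $\mathsf{rs}$ | AT² AA² AG; GT² GA² GG² |

After round 3 the only codons of these layers that belong to two sets are CTA and CCA. Each has two neighbours in both sets, so $N=4$. This gives the right half of Table II. The sums of $3M_0,\dots,3M_4$ over all codons are $576,\ 391,\ 267,\ 256,\ 250$.

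In all cases, successive differences of the sums of $M_k$ give $\sum_y\kappa_k(y)$, and hence the stated coefficients for uniform $P$. Since $\kappa_k\ge0$, the same coefficients are nonzero for every positive $P$. ∎
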